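\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{mythm}{Theorem}
\newtheorem{mycor}{Corollary}
\newtheorem{mydef}{Definition}
\newtheorem{mylem}{Lemma}
\newtheorem{myfact}{Fact}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{OPT}}
\DeclareMathOperator{\trim}{trim}

\title{Multi-way cuts with exactly $k$ clusters: a constant-factor approximation for planar and minor-free graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized polynomial-time algorithm that divides all the nodes of a weighted graph into exactly $k$ clusters and approximately minimizes the largest ratio of a cluster's boundary to its size. On planar graphs, and on every family that excludes a fixed minor, the approximation factor is a constant. It does not depend on $k$, on the number of nodes $n$, or on the cluster sizes. We also show that every factor below $7/6$ is NP-hard on planar graphs. On arbitrary graphs the algorithm achieves $\bigO(\sqrt{\log n\log k})$, the factor that Louis and Makarychev obtain by giving up a constant fraction of the clusters. The main ingredient is an algorithm for min-max graph partitioning with unequal budgets that matches, up to constants, the guarantees of Bansal et al.\ for equal budgets.
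\end{abstract}

A spectral clustering method receives a graph and a number $k$, and it must place every node in one of exactly $k$ clusters. Damle, Minden \& Ying \cite{dmy} do this with a column-pivoted QR factorization of the eigenvectors. They judge the outcome by its multi-way cut, the largest number of outgoing edges per node in any cluster, and they observe that lowering the \texttt{k-means} objective can make this quantity much worse. Their perturbation theorems, however, bound the distance to a basis of cluster indicators. They leave open how well the multi-way cut itself can be minimized.

We answer this question, up to the value of the constant, for planar graphs, and we obtain a constant factor for every family with an excluded minor. No eigengap, random model, or balance condition is assumed. The same argument shows that on general graphs the guarantee of Louis \& Makarychev \cite{lm} for $(1-\epsilon)k$ clusters can be had with exactly $k$. The algorithm first finds $k$ disjoint sets with small boundaries, arranged so that the heaviest are about as heavy as the heaviest optimal clusters. It then distributes the other nodes, giving each set only as much new boundary as its weight can support.

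\section{Background and setup}

Let $G$ be an undirected graph on a set $V$ of $n$ nodes, with nonnegative rational edge weights $w$ and positive rational node weights $\mu$. For any function $\nu$ on $V$ we write $\nu(S)=\sum_{x\in S}\nu(x)$. The total weight of the edges leaving $S$ is $\delta(S)$. For $S\subseteq X\subseteq V$, the weight of the edges between $S$ and $X\setminus S$ is $\delta_X(S)$.

\begin{mydef}[Multi-way cut]
For $2\le k\le n$, the \emph{multi-way cut} of a partition of $V$ into nonempty sets $S_1,\dots,S_k$ is
\begin{equation}\label{eq:cut}
\max_{1\le i\le k}\frac{\delta(S_i)}{\mu(S_i)}.
\end{equation}
Its minimum over all such partitions is $\opt_k$.
\end{mydef}

Unit weights give the metric of \cite{dmy}, and taking $\mu$ to be the degree gives the largest conductance. Minimizing \eqref{eq:cut} is also called sparsest $k$-partitioning.

The objective is sensitive to individual nodes. Take a star with unit edges, a center of weight $1$, one leaf of weight $kb$, and $k-1$ leaves of weight $b$, where $b$ is large. Joining the center to the heavy leaf gives the value $1/b$. Every other partition into $k$ parts has value at least $(k-1)/(b+1)$. Thus recovering all but a vanishing fraction of each optimal cluster can still lose a factor of order $k$.

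We treat two settings together by putting
\[
\alpha=\begin{cases} r^2, & \text{for graphs with no $K_{r,r}$ minor},\\ \sqrt{\log_2 n\,\log_2 k}, & \text{for arbitrary graphs}.\end{cases}
\]
Planar graphs have $r=3$, and every family that excludes a fixed minor excludes some $K_{r,r}$. Our main result, Theorem~\ref{thm:main}, finds a partition into exactly $k$ clusters with multi-way cut $\bigO(\alpha)\,\opt_k$.

\subsection{Related work}

The closest result is that of Louis \& Makarychev \cite{lm}, who find at least $(1-\epsilon)k$ clusters with multi-way cut $\mathrm{poly}(1/\epsilon)\sqrt{\log n\log k}\,\opt_k$. For exactly $k$ clusters we know of no published approximation factor that is better than polynomial in $k$. Daneshgar \& Javadi \cite{dj} prove NP-hardness and give an $\bigO(k)$ factor on weighted trees. Sinop \cite{sinop} points out the lack of a polylogarithmic approximation and approximately recovers the optimal clusters under a gap assumption. For $k=2$ the problem is sparsest cut, where our general bound is that of Arora, Rao \& Vazirani \cite{arv}. A recent preprint \cite{oai} states that no constant is achievable for that case on general graphs unless $\mathrm{P}=\mathrm{NP}$.

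Higher-order Cheeger inequalities \cite{lot}, recently made sharp by Li \cite{li} and independently by Lau (as reported in \cite{li}), produce $k$ disjoint sets with small boundaries. The sharp versions do not cover $V$, and covering it can cost a factor of order $k$ \cite[Example 1.10]{ot}. We borrow from \cite{li,lau} the notion of a stable set, its construction by a minimum cut (see also \cite{al}), and the use of one threshold throughout.

Bansal et al.\ \cite{bfk} partition a graph into parts with \emph{equal} bounds on size and boundary, losing $\bigO(\alpha)$ in the boundary. We use their small-set expansion algorithm. We also follow them in building a fractional cover by multiplicative weights and in replacing an expensive piece by a set that contains it. Our last uncrossing step is due to Svitkina \& Tardos \cite{st}. Unequal sizes have been handled when the objective is the \emph{total} cut \cite{knst,mm}.

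With unequal budgets the covering problem resembles fire containment on trees, whose linear relaxation has a gap of order $\log^* n$ \cite{cc}. Adjiashvili, Baggio \& Zenklusen \cite{abz} obtain a constant factor there by rounding the lower levels and enumerating over the upper ones. Chakrabarty, Goyal \& Krishnaswamy \cite{cgk} carry this over to non-uniform $k$-center. That division of labor, and the count of loose vertices in Lemma~\ref{lem:round}, come from \cite{abz}. Our clusters are neither subtrees nor balls, so we need two further devices: a construction that turns a fractional cover into a forest, and a penalty scheme that locates the largest clusters with few guesses.

\section{Algorithm}

\subsection{Preliminaries}

We fix a target value $\phi>0$ and a threshold
\[
\tau=C_0\alpha\phi,
\]
where $C_0$ is a sufficiently large absolute constant. All procedures run in randomized polynomial time. We make the failure probability of each subroutine negligible by repetition and then ignore it. Continuous random variables may be discretized in the usual way.

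The cut function is subadditive and submodular, and it satisfies
\begin{equation}\label{eq:posi}
\delta(S\setminus T)+\delta(T\setminus S)\le\delta(S)+\delta(T).
\end{equation}

\begin{mydef}
A nonempty set $K$ is \emph{$\sigma$-stable} if $\delta(T)\le2\delta_K(T)+\sigma\mu(T)$ for all $T\subseteq K$. It is a \emph{$\gamma$-expander} for weights $\nu$ if $\delta_K(T)\ge\gamma\min\{\nu(T),\nu(K\setminus T)\}$ for all $T\subseteq K$. A \emph{core} is a $\tau$-stable set that is a $100\phi$-expander for $\mu$.
\end{mydef}

Taking $T=K$ shows that a $\sigma$-stable set has $\delta(K)\le\sigma\mu(K)$. For any real function $c$ on $V$, one minimum cut computation minimizes $\delta(K)-c(K)$ over the subsets $K$ of a given set $Y$. When $c=\sigma\mu$ we denote a minimizer by $\trim_\sigma(Y)$.

\begin{mylem}\label{lem:trim}
If $K$ minimizes $f=\delta-c$ over the subsets of $Y$, then $f(K)\le0$ and
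\begin{align}
f(T\cap K)&\le f(T) &&\text{for } T\subseteq Y,\label{eq:cap}\\
\delta(T)&\le2\delta_K(T)+c(T) &&\text{for } T\subseteq K.\label{eq:link}
\end{align}
In particular, $K=\trim_\sigma(Y)$ is empty or $\sigma$-stable, and
\begin{equation}\label{eq:loss}
\sigma\mu(T\setminus K)\le\delta(T)\qquad\text{for }T\subseteq Y.
\end{equation}
Finally, if $U$ is a union of disjoint $\sigma$-stable sets, then
\begin{equation}\label{eq:remove}
\delta(T\setminus U)\le\delta(T)+\sigma\mu(T\cap U)\qquad\text{for }T\subseteq V.
\end{equation}
\end{mylem}
\begin{proof}
Comparison with the empty set gives $f(K)\le0$. Submodularity and $f(T\cup K)\ge f(K)$ give \eqref{eq:cap}, which implies \eqref{eq:loss}. For $T\subseteq K$ we have the identity $\delta(K)-\delta(K\setminus T)=\delta(T)-2\delta_K(T)$, so $f(K\setminus T)\ge f(K)$ is \eqref{eq:link}. If $K$ is $\sigma$-stable and $T$ is arbitrary, then \eqref{eq:posi} and the same identity for $T\cap K$ give
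\[
\delta(T\setminus K)-\delta(T)\le\delta(K)-\delta(K\setminus T)\le\sigma\mu(T\cap K).
\]
Removing the stable sets one at a time proves \eqref{eq:remove}.
\end{proof}

We rely on three published algorithms. Each also applies to induced subgraphs of $G$.

\begin{myfact}[{\cite[Theorem 2.1(I) and Section 2.3]{bfk}}]\label{f:sse}
Let $\nu$ be positive weights on $X\subseteq V$ and let $0<\rho\le1/2$. Suppose a nonempty $S\subseteq X$ has $\nu(S)\le\rho\nu(X)$ and $\delta_X(S)\le\psi\nu(S)$. Then one can find a nonempty $T\subseteq X$ with $\nu(T)\le\frac32\rho\nu(X)$ and $\delta_X(T)\le \kappa\psi\nu(T)$. Here $\kappa=\bigO(r^2)$ for graphs with no $K_{r,r}$ minor, and $\kappa=\bigO(\sqrt{\log n\log(1/\rho)})$ in general.
\end{myfact}

\begin{myfact}[{\cite[Theorem 1.3 and Remark 1.5]{lm}}]\label{f:lm}
For $t\ge2$ one can partition a weighted graph into at least $t/2$ nonempty sets with multi-way cut $\bigO(\sqrt{\log n\log t})\,\opt_t$.
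\end{myfact}

\begin{myfact}[\cite{kpr,ft}]\label{f:kpr}
Suppose $G$ has no $K_{r,r}$ minor, its edges have lengths $d\ge0$, and $\xi>0$. One can sample a partition of $V$ in which any two nodes of a part are at shortest-path distance at most $\xi$ in $G$, and each edge $e$ is cut with probability $\bigO(r^2)\,d(e)/\xi$.
\end{myfact}

The next lemma puts the first two facts in the forms we need.

\begin{mylem}\label{lem:sub}
The following tasks can be performed for any nonempty $X\subseteq V$.
\begin{enumerate}
\item[(a)] Let $\nu$ be positive weights and $b>0$. For arbitrary graphs, assume also that $\nu(X)\le2^{12}kb$. If some $S\subseteq X$ has $b/4\le\nu(S)\le b$ and $\delta_X(S)\le2\phi b$, find $T\subseteq X$ with $b/8\le\nu(T)\le3b$ and $\delta_X(T)=\bigO(\alpha\phi b)$.
\item[(b)] Given positive weights $\nu$ and $\gamma>0$, either conclude that $X$ is a $\gamma$-expander for $\nu$, or find $\emptyset\ne T\subsetneq X$ with $\delta_X(T)\le\beta\gamma\min\{\nu(T),\nu(X\setminus T)\}$. Here $\beta=\bigO(r^2)$ or $\beta=\bigO(\sqrt{\log n})$, according to the setting.
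\item[(c)] If $X$ contains $t\le k$ disjoint nonempty sets $S$ with $\delta_X(S)\le2\phi\mu(S)$, find at least $t/24$ disjoint nonempty sets $T\subseteq X$ with $\delta_X(T)=\bigO(\alpha\phi)\mu(T)$. The value of $t$ need not be known.
\end{enumerate}
\end{mylem}
\begin{proof}
(a) Start with $T=\emptyset$. While $\nu(T)<b/8$, the set $S\setminus T$ has weight between $b/8$ and $b$, and its ratio of boundary to weight inside $X\setminus T$ is at most $16\phi$. If $\nu(X\setminus T)\le2b$, add all of $X\setminus T$ to $T$. Otherwise add the set that Fact~\ref{f:sse} finds in $X\setminus T$ with $\rho=b/\nu(X\setminus T)$. Each addition has weight at most $2b$ and ratio $\bigO(\alpha\phi)$ in the graph where it was found. Summing the boundaries proves the claim.

(b) If $X$ is not a $\gamma$-expander, the lighter side of a violating cut qualifies for Fact~\ref{f:sse} with $\rho=1/2$ and $\psi=\gamma$. The output satisfies $\nu(T)\le3\nu(X\setminus T)$, so we may take $\beta=3\kappa$.

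(c) Consider arbitrary graphs first. If $t\le1$, return $X$. Otherwise the $\lfloor t/2\rfloor$ lightest of the given sets and the complement of their union form a partition of $X$. Its multi-way cut in the induced graph is at most $2\phi$, because that complement weighs at least as much as the union. Fact~\ref{f:lm} now gives at least $t/4$ sets. We try every $t\le k$ and keep the largest family that meets the bound.

For minor-free graphs, start with $Y=X$. Let $b$ increase through the powers of two, from below $\min_x\mu(x)$ to above $\mu(X)$. At each scale apply (a) to $Y$ with $\nu=\mu$, and keep deleting its output from $Y$ for as long as it succeeds. Call one of the $t$ given sets $S$ alive while $\mu(S\cap Y)\ge\mu(S)/2$. A live set with $b/2<\mu(S)\le b$ guarantees success. Hence all live sets weigh more than $b/2$ during scale $b$, and none is alive at the end.

A deletion removes weight at most $3b$, so the fractions it takes from the live sets sum to at most $6$. There are therefore $p\ge t/12$ deletions $T_1,\dots,T_p$, at scales $b_1\le\dots\le b_p$, from sets $Y_1,\dots,Y_p$. An edge of $X$ that leaves $T_j$ is counted in $\delta_{Y_j}(T_j)$, or else it ends in an earlier $T_i$ and is counted in $\delta_{Y_i}(T_i)$. Thus
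\[
\sum_j\delta_X(T_j)/b_j\le2\sum_j\delta_{Y_j}(T_j)/b_j=\bigO(\alpha\phi p).
\]
Since $\mu(T_j)\ge b_j/8$, at least half of the $T_j$ meet the required bound.
\end{proof}

\subsection{Algorithm statement}

For a target $\phi\ge\opt_k$ the algorithm has four steps.
\begin{enumerate}
\item Compute at least $k$ disjoint $4\tau$-stable sets, called \emph{anchors}.
\item Let $A_2,\dots,A_k$ be the $k-1$ lightest anchors in order of decreasing weight, and let $A_1$ be the union of the others.
\item With budgets $a_i=100\mu(A_i)$, partition $V$ into possibly empty sets $T_1,\dots,T_k$ such that $\mu(T_i)=\bigO(a_i)$ and $\delta(T_i)=\bigO(\tau a_i)$.
\item Return the clusters $A_i\cup\bigl(T_i\setminus\bigcup_jA_j\bigr)$ for $i=1,\dots,k$.
\end{enumerate}

\paragraph{The anchor procedure.} Step 1 maintains a family of disjoint cores, initially empty.
\begin{enumerate}
\item Let $U$ be the union of the cores and put $D=\trim_{\tau/16}(V\setminus U)$. If $D$ is empty, return the cores.
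\item Apply Lemma~\ref{lem:sub}(c) to $D$. This gives $p\ge1$ disjoint sets with $\delta_D(T)\le\tau\mu(T)/16$, where we use $D$ itself if no set is found. By stability of $D$, each has $\delta(T)\le\tau\mu(T)/4$.
\item In each of these sets, find either a core or $48$ disjoint $\tau$-stable subsets (Lemma~\ref{lem:split}). If a core appears, add it to the family and go back to the first step.
\item Otherwise call the $24p$ lightest of the $48p$ subsets \emph{small}. Let $B_0$ be $D$ with the small sets removed. Return the cores, the small sets, and $B=\trim_{4\tau}(B_0)$.
\end{enumerate}

\paragraph{The covering procedure.} Step 3 takes budgets $a_1\ge\dots\ge a_k>0$ and groups them into levels. Write $M(j)=a_1+\dots+a_j$. Put $k_1=1$, and let $k_{\ell+1}$ be the least $j\le k$ with $M(j)\ge4M(k_\ell)$. This defines levels $1,\dots,L$. Set $M_\ell=M(k_\ell)$ and $m_\ell=M_\ell/k_\ell$. Since $M(j)/j$ is nonincreasing and every $a_j\le M_1$,
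\begin{equation}\label{eq:levels}
4M_\ell\le M_{\ell+1}\le5M_\ell,\quad k_{\ell+1}\ge4k_\ell,\quad m_{\ell+1}\le m_\ell,\quad L\le1+\log_4k.
\end{equation}
The \emph{cost} of a set is $g(T)=\mu(T)+\delta(T)/\tau$.

\begin{mydef}
A \emph{fractional cover} of $Z\subseteq V$ with \emph{overhead} $C$ is a list of sets $T$, each with a level and a weight $y_T>0$, such that $\sum_{T\ni x}y_T\ge1$ for all $x\in Z$ and, for every $\ell$,
\[
g(T)\le Cm_\ell\ \text{ for each $T$ of level $\ell$},\qquad\sum_{T\text{ of level }\ell}y_Tg(T)\le CM_\ell.
\]
The cover is \emph{integral} if all its weights equal $1$.
\end{mydef}

Our aim is an integral cover of $V$ with constant overhead. Let $h$ be the last level with $k_h\le1+\log_4L$. For each $\ell\le h$ we create $4k_\ell$ \emph{slots} of level $\ell$, giving $N\le6k_h$ slots in all. Slot $i$ carries a penalty vector $\pi_i\ge0$, initially zero, and the submodular function
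\[
F_i(T)=g(T)+\pi_i(V\setminus T).
\]
We use the parameters
\[
c_0=2^{-14},\qquad \Delta=\frac{m_h}{k_hN},\qquad R=\left\lceil\frac{8k\ln n}{c_0}\right\rceil.
\]

The procedure runs in rounds. It keeps node weights $\omega$, initially all $1$, and sets $z=\omega/\omega(V)$. In each round Lemma~\ref{lem:three} supplies one of the following:
\begin{enumerate}
\item[(A)] one set $T_\ell$ for each level $\ell>h$, with $g(T_\ell)\le50m_\ell$ and $\sum_{\ell>h}k_\ell z(T_\ell)\ge c_0$;
\item[(B)] disjoint sets, each of cost at most $2^{21}m_h$ and of total cost at most $2^{14}M_h$, whose union has $z$-mass at least $1/64$;
\item[(C)] a probability vector $\zeta_x\le k_hz$ for every node $x$.
\end{enumerate}
The round then proceeds as follows.
\begin{enumerate}
\item In case (A), the \emph{response} is the function $e=\sum_{\ell>h}k_\ell\one_{T_\ell}$. In case (B), it is the indicator of the union.
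\item In case (C), compute a minimizer $T$ of $F_i(T)+\Delta\zeta_x(V\setminus T)$ for every slot $i$ and node $x$. If some pair gives $\zeta_x(T)\ge1/2$, file that one set $T$ under slot $i$ and respond with $e=k_h\one_T$.
\item If there is a response, multiply each $\omega(x)$ by $1-e(x)/(4k)$.
\item If there is none, \emph{restart}. Draw $x$ from $z$ and a slot $i$ uniformly, and add $\Delta\zeta_x$ to $\pi_i$. Reset $\omega$ to $1$ and discard all responses and filed sets. The penalties are kept.
\end{enumerate}
The procedure stops after $R$ consecutive responses. The proof of Theorem~\ref{thm:budget} converts them into the required partition.

The reason for this design is that a fractional cover can be rounded on any range of levels in which each level has room for many sets. Only the first few levels cause trouble. If neither (A) nor (B) can be found, then $z$ lies mostly on the few large parts of a feasible solution, and a typical $\zeta_x$ lies mostly inside one of them. A restart guesses which one. Each correct guess brings the minimum of $F_i$ closer to its value on that part, so few guesses are ever needed.

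\subsection{Analysis}

\subsubsection{The anchors}

\begin{mylem}\label{lem:split}
Given a nonempty set $S$ with $\delta(S)\le\tau\mu(S)/4$, one can find either a core inside $S$ or $48$ disjoint $\tau$-stable subsets of $S$.
\end{mylem}
\begin{proof}
Maintain a family of disjoint $\tau$-stable sets, starting with $\trim_\tau(S)$. Let $\Psi$ be the sum of $\delta(P)-\tau\mu(P)$ over its members, so initially $\Psi\le-\frac34\tau\mu(S)$. While there are fewer than $48$ members, apply Lemma~\ref{lem:sub}(b) to the heaviest, with $\nu=\mu$ and $\gamma=100\phi$. If it is an expander, return it. Otherwise split it along the cut found, apply $\trim_\tau$ to both sides, and discard empty sets.

Trimming does not increase $\Psi$. A split increases it by at most $200\beta\phi$ times the weight of the lighter side. As long as $\Psi\le-\tau\mu(S)/2$, the members weigh at least $\mu(S)/2$ in total, so the one being split weighs at least $\mu(S)/96$. Up to and including any such split, a node has been on the lighter side at most $7$ times. The total increase is therefore at most $1400\beta\phi\mu(S)\le\tau\mu(S)/4$. By induction the bound on $\Psi$ always holds, and the family never becomes empty. Each split lowers $\sum_P(|P|-1)$, so there are at most $n$ splits.
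\end{proof}

Having $k$ anchors is not enough, as the star example shows. We also need their weights to dominate those of the optimal clusters.

\begin{mylem}\label{lem:anchor}
Let $S_1,\dots,S_k$ be disjoint nonempty sets with weights $s_1\ge\dots\ge s_k$ and $\delta(S_i)\le\phi s_i$. The anchor procedure returns at least $k$ disjoint $4\tau$-stable sets, and
\[
\sum_{i\le j}s_i\le100\sum_{i\le j}\mu(A_i)\qquad\text{for }j=1,\dots,k.
\]
\end{mylem}
\begin{proof}
Each repetition adds a core disjoint from the earlier ones, so the procedure stops. We work with the final $U$ and $D$. If $D\ne\emptyset$, the small sets weigh at most $\mu(D)/2$ in total. Hence $\mu(B_0)\ge\mu(D)/2$ and $\delta(B_0)\le\delta(D)+\tau\mu(D)/2\le\tau\mu(D)$. By \eqref{eq:loss}, $\mu(B)\ge\mu(D)/4$. All returned sets are therefore nonempty and $4\tau$-stable.

Say that $i$ \emph{owns} a core $K$ if $\mu(S_i\cap K)>\mu(K)/2$. A core has at most one owner. If $i$ does not own $K$, expansion gives $100\phi\mu(S_i\cap K)\le\delta_K(S_i\cap K)$. Summing shows that such cores contain weight at most $s_i/100$ of $S_i$.

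Call $i$ \emph{settled} if the cores it owns weigh at least $s_i/100$ in total. If $i$ is unsettled, then $\mu(S_i\cap U)\le s_i/50$, and \eqref{eq:remove} gives
\[
\delta(S_i\setminus U)\le\phi s_i+\tau s_i/50\le\tau s_i/40.
\]
By \eqref{eq:loss}, passing from $V\setminus U$ to $D$ removes at most a further $2s_i/5$. Thus
\[
\mu(S_i\cap D)\ge s_i/2,\qquad\delta_D(S_i\cap D)\le2\phi\mu(S_i\cap D).
\]
If there are $t>0$ unsettled indices, it follows that $D\neq\emptyset$. Lemma~\ref{lem:sub}(c) then shows that there are $24p\ge t$ small sets, and we also have $\mu(B)\ge\frac18\sum_{i\text{ unsettled}}s_i$.

Now fix $j$. For each $i>j$ set aside a different anchor: a core that $i$ owns if $i$ is settled, and a small set otherwise. The remaining anchors include every core owned by an index $i\le j$, and they include $B$ when it exists. They weigh at least $\frac1{100}\sum_{i\le j}s_i$. The case $j=1$ shows that there are at least $k$ anchors. Setting aside the $k-j$ lightest anchors instead leaves at least as much weight, and what it leaves is $A_1\cup\dots\cup A_j$.
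\end{proof}

\subsubsection{Rounding a fractional cover}

\begin{mylem}\label{lem:round}
Let $I$ be an interval of levels with $k_\ell\ge|I|$ for all $\ell\in I$. A fractional cover of $Z$ with overhead $C$ that uses only levels in $I$ can be converted into an integral cover of $Z$ with overhead $193C$.
\end{mylem}
\begin{proof}
\emph{Disjoint pieces at each level.} We begin with a random ordering in the manner of \cite{kt,bfk}. Fix $\ell\in I$, and let $y_\ell(x)$ be the total weight of the level-$\ell$ sets containing $x$. Give each such set $T$ an independent exponential arrival time of rate $y_T$, and draw $\theta$ uniformly from $[0,1)$. If $y_\ell(x)>0$, let $T_\ell(x)$ be the first set to arrive that contains $x$, and put
\[
p_\ell(x)=2^{\lceil\log_2y_\ell(x)+\theta\rceil-\theta}\in[y_\ell(x),2y_\ell(x)).
\]
Otherwise put $p_\ell(x)=0$. A \emph{piece} of level $\ell$ is a class of nodes with the same $T_\ell(x)$ and the same positive $p_\ell(x)$. We write $p(P)$ for this common value on a piece $P$.

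Consider an edge $xx'$ with $y=y_\ell(x)\ge y'=y_\ell(x')$ and $y>0$. Let $u$ be the total weight of the level-$\ell$ sets containing exactly one endpoint. The first set to meet $\{x,x'\}$ misses an endpoint with probability at most $u/y$. The two values of $p_\ell$ differ with probability at most
\[
\min\{1,\log_2(y/y')\}\le2(1-y'/y)\le2u/y.
\]
If neither event occurs, the endpoints share a piece. The edge therefore contributes at most $w_{xx'}\cdot4y\cdot3u/y$ to the expectation of $\sum_Pp(P)\delta(P)$. Also $\sum_Pp(P)\mu(P)\le2\sum_Ty_T\mu(T)$. So $\sum_Pp(P)g(P)$ has expectation at most $12CM_\ell$. Resampling each level separately, we obtain
\begin{equation}\label{eq:pieces}
\sum_{P\text{ of level }\ell}p(P)g(P)\le24CM_\ell\qquad\text{for all }\ell\in I.
\end{equation}

\emph{A forest.} All levels in this step belong to $I$. Define the score $q_j(x)=2^{-j}p_j(x)$. When $p_\ell(x)>0$, let $\Lambda_\ell(x)$ list, by increasing level, the pieces containing $x$ at those levels $j\le\ell$ for which
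\[
q_j(x)\ge q_i(x)\quad\text{whenever }j\le i\le\ell.
\]
The list ends at level $\ell$, and truncating it after an entry of level $j$ gives $\Lambda_j(x)$. The distinct lists thus form a forest with at most $n|I|$ vertices, in which a parent is obtained by deleting the last entry. If a list $v$ ends with a piece $P$ of level $\ell$, give it level $\ell$, weight $p(v)=p(P)$, and the set $X_v=\{x:\Lambda_\ell(x)=v\}\subseteq P$.

For $x\in Z$, take the last level $\ell$ with $p_\ell(x)>0$. The \emph{path of $x$} consists of $\Lambda_\ell(x)$ and its ancestors, and $x\in X_v$ for each $v$ on it. Given $i\le\ell$, let $j\ge i$ be the first level appearing in $\Lambda_\ell(x)$. A level that maximizes the score on $[i,\ell]$ appears in the list, so it is not before $j$. Therefore $q_i(x)\le q_j(x)$, that is, $p_i(x)\le2^{i-j}p_j(x)$. Summing over $i$ gives
\begin{equation}\label{eq:path}
\sum_{v\text{ on the path of }x}p(v)\ge\frac12\sum_ip_i(x)\ge\frac12.
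\end{equation}

Next let $v$ have level $\ell$, with $x\in X_v$ and $x'\notin X_v$. We claim that at some level $j\le\ell$ the two nodes do not share a piece and $\max\{q_j(x),q_j(x')\}\ge q_\ell(x)$. If not, they share a piece, and hence a score, at every level $j\le\ell$ where either score reaches $q_\ell(x)$. This includes level $\ell$. The other levels cannot appear in either list, nor can they prevent one of these levels from appearing. The lists would then agree, which proves the claim.

At the claimed level, $p(v)\le2^{\ell-j}(p_j(x)+p_j(x'))$. Sum this over both orientations of every edge, and note that the sets $X_v$ of level $\ell$ subdivide the pieces of that level. By \eqref{eq:pieces} and $M_j\le4^{j-\ell}M_\ell$,
\begin{equation}\label{eq:forest}
\sum_{v\text{ of level }\ell}p(v)g(X_v)\le2\sum_{j\le\ell}2^{\ell-j}\sum_{P\text{ of level }j}p(P)g(P)\le96CM_\ell.
\end{equation}

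\emph{An extreme point.} For $v$ of level $\ell$, let $T_v$ be the cheaper of $X_v$ and the set $T_\ell(x)$ common to its nodes. Then $X_v\subseteq T_v$ and $g(T_v)\le Cm_\ell$. Consider the vectors $u\ge0$ on the forest that satisfy
\[
\sum_{v\text{ on the path of }x}u_v\ge1\quad(x\in Z),\qquad\sum_{v\text{ of level }\ell}u_vg(T_v)\le192CM_\ell\quad(\ell\in I).
\]
By \eqref{eq:path} and \eqref{eq:forest}, $u=2p$ is feasible. Compute an extreme point $u$, and let $s$ be the size of its support. Call a support vertex \emph{loose} if the sum of $u$ over it and its ancestors is less than $1$.

There are $s$ tight path or level constraints whose restrictions to the support are linearly independent. The restriction of a tight path constraint is determined by the last support vertex on the path, and that vertex is not loose. There are only $|I|$ level constraints, so at most $|I|$ vertices are loose.

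Select $T_v$ whenever $v$ is loose or $u_v\ge1$. The first support vertex on each path is selected, so $Z$ is covered. The cost at level $\ell$ is at most $192CM_\ell+|I|Cm_\ell\le193CM_\ell$.
\end{proof}

\subsubsection{The largest budgets}

The next lemma either breaks a fixed share of a measure into light parts, or finds spread-out distributions that respect every cheap partition.

\begin{mylem}\label{lem:game}
Let $z$ be a positive probability vector on $V$, let $0<\epsilon\le1$, and let $\Gamma>0$. One can find one of the following:
\begin{enumerate}
\item[(i)] a partition of $V$ with $\sum_P\delta(P)\le\beta_\epsilon\Gamma$, in which the parts with $z(P)\le\epsilon$ have total mass at least $1/32$;
\item[(ii)] probability vectors $\zeta_x\le z/\epsilon$, for $x\in V$, such that every partition $\mathcal Q$ of $V$ with $\sum_{Q\in\mathcal Q}\delta(Q)\le\Gamma$ satisfies
\[
\sum_xz(x)\,\zeta_x(V\setminus\mathcal Q(x))\le1/16,
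\]
where $\mathcal Q(x)$ is the part containing $x$.
\end{enumerate}
Here $\beta_\epsilon=\bigO(r^2)$ for graphs with no $K_{r,r}$ minor, and $\beta_\epsilon=\bigO(\sqrt{\log n}\,\log(2/\epsilon))$ in general.
\end{mylem}
\begin{proof}
For minor-free graphs we use a variant of the spreading metrics of \cite{enrs}, phrased as a zero-sum game. The maximizer chooses a pseudometric $d$ on $V$ with values in $[0,1]$ and $\sum_{\{x,x'\}}w_{xx'}d(x,x')\le\Gamma$. The minimizer chooses probability vectors $\zeta_x\le z/\epsilon$. The payoff is
\[
\sum_{x,x'}z(x)\zeta_x(x')d(x,x').
\]
It is bilinear, and both strategy sets are polytopes with polynomially many constraints. Linear programming therefore gives the value and optimal strategies. If the value is at most $1/16$, the optimal $\zeta$ satisfies (ii), since the $0$--$1$ pseudometric of $\mathcal Q$ is available to the maximizer.

Otherwise take the optimal $d$, and let $s(x)\in[0,1]$ be the minimum of $\sum_{x'}\zeta(x')d(x,x')$ over probability vectors $\zeta\le z/\epsilon$. Then $\sum_xz(x)s(x)>1/16$, so the nodes with $s(x)>1/32$ have mass at least $1/32$. Apply Fact~\ref{f:kpr} with edge lengths $d$ and $\xi=1/32$, resampling until $\sum_P\delta(P)=\bigO(r^2\Gamma)$. By the triangle inequality, each part has $d$-diameter at most $1/32$. If $z(P)>\epsilon$, then $z$ conditioned on $P$ is an admissible $\zeta$, and so $s(x)\le1/32$ throughout $P$. This proves (i).

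For arbitrary graphs, start from the single part $V$. Apply Lemma~\ref{lem:sub}(b), with $\nu=z$ and $\gamma=32\Gamma$, to split parts of mass greater than $\epsilon$ until all such parts are expanders. A node is on the lighter side at most $\log_2(2/\epsilon)$ times, so $\sum_P\delta(P)\le2\beta\gamma\log_2(2/\epsilon)$. If the parts of mass at most $\epsilon$ carry mass at least $1/32$, we have (i). Otherwise let $\zeta_x=z$ for $x$ in those parts, and let $\zeta_x$ be $z$ conditioned on the part of $x$ for all other nodes. The sum in (ii) is at most
\[
\frac1{32}+\sum_{z(P)>\epsilon}\sum_{Q\in\mathcal Q}\frac{z(P\cap Q)z(P\setminus Q)}{z(P)}\le\frac1{32}+\sum_P\sum_{Q\in\mathcal Q}\frac{\delta_P(P\cap Q)}{\gamma}\le\frac1{16}.\qedhere
\]
\end{proof}

\begin{mydef}
Budgets $a_1\ge\dots\ge a_k>0$ are \emph{$\phi$-feasible} if there are numbers $s_1\ge\dots\ge s_k\ge0$ and a partition of $V$ into possibly empty sets $S_1,\dots,S_k$ such that, for all $i$ and $j$,
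\[
\mu(S_i)\le s_i,\qquad\delta(S_i)\le\phi s_i,\qquad s_1+\dots+s_j\le a_1+\dots+a_j.
\]
\end{mydef}

Assume for the next two lemmas that the budgets are $\phi$-feasible, and put $k_{L+1}=k+1$. The numbers $s_i$ with $k_\ell\le i<k_{\ell+1}$ are each at most $M(i)/i\le m_\ell$, and their sum is less than $4M_\ell$. Distribute them among $4k_\ell$ bins, always using a bin of least load. Every load is then at most $2m_\ell$. Taking the union of the sets $S_i$ in each bin partitions $V$ into \emph{reference sets}. There are $4k_\ell$ of level $\ell$, and each satisfies
\[
\mu(Q)\le2m_\ell,\qquad\delta(Q)\le2\phi m_\ell,\qquad g(Q)\le4m_\ell.
\]
These sets are used only in the analysis. Match those of level at most $h$ with the slots of the same level. Write $Q_i$ for the set of slot $i$, and let $W=\bigcup_iQ_i$. By \eqref{eq:levels},
\begin{equation}\label{eq:top}
\sum_ig(Q_i)\le22M_h,\qquad\sum_i\delta(Q_i)\le11\phi M_h.
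\end{equation}

\begin{mylem}\label{lem:three}
For every positive probability vector $z$ one can find (A), (B), or (C). In case (C), a node $x$ drawn from $z$ has, with probability at least $1/2$, a slot $i$ with $\zeta_x(Q_i)\ge3/4$.
\end{mylem}
\begin{proof}
We first try for (A). For each $\ell>h$ and each power of two $H\in[2^{-13}/k,1]$, put $\nu=(8m_\ell/H)z$. Let $X$ minimize $g-\nu$ over all subsets of $V$, and apply Lemma~\ref{lem:sub}(a) to $X$ with $b=16m_\ell$. Its size condition holds because $\nu(X)/b\le1/(2H)\le2^{12}k$. Lemma~\ref{lem:trim} applies to $X$ with $c=\tau(\nu-\mu)$. By \eqref{eq:link}, any successful output has
\[
g(T)\le\nu(T)+2\delta_X(T)/\tau\le50m_\ell,\qquad z(T)\ge H/4.
\]
Let $T_\ell$ be the successful output of largest mass, or the empty set if there is none.

Let $H_\ell$ be the largest mass of a reference set $Q$ of level $\ell$. If $H_\ell\ge2^{-12}/k$, some trial has $H\le H_\ell<2H$. In that trial \eqref{eq:cap} gives
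\[
(g-\nu)(Q\cap X)\le(g-\nu)(Q)\le-4m_\ell.
\]
Hence $b/4\le\nu(Q\cap X)\le b$. Also $\delta_X(Q\cap X)\le2\phi b$, so the trial succeeds and $z(T_\ell)\ge H_\ell/8$.

Suppose $z(V\setminus W)\ge2^{-8}$. Then $\sum_{\ell>h}4k_\ell H_\ell\ge2^{-8}$. Since $\sum_\ell k_\ell\le2k$, the levels with $H_\ell<2^{-12}/k$ contribute at most $2^{-9}$ to this sum. The other levels give $\sum_\ell k_\ell z(T_\ell)\ge2^{-14}$, which is (A). So if (A) is not found, then $z(V\setminus W)<2^{-8}$.

In that event apply Lemma~\ref{lem:game} with $\epsilon=1/k_h$ and $\Gamma=22\phi M_h$. We have $\beta_\epsilon=\bigO(\alpha)$ in both settings, because $k_h\le1+\log_4(1+\log_4k)$. Thus $\beta_\epsilon\Gamma\le\tau M_h$.

Suppose it returns (i). Let $X$ minimize $g-2^{13}M_hz$. By Lemma~\ref{lem:trim} and \eqref{eq:top},
\[
g(X)\le2^{13}M_h,\qquad z(W\setminus X)\le\frac{g(W)}{2^{13}M_h}\le2^{-8}.
\]
Intersect the parts of mass at most $\epsilon$ with $X$. The resulting sets have total mass at least $1/32-1/128$. Their total cost is at most $g(X)+\sum_P\delta(P)/\tau\le2^{14}M_h$. At most $k_h/128$ of them cost more than $2^{21}m_h$, and discarding these loses mass at most $1/128$. What remains is (B).

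Suppose it returns (ii), which gives the vectors for (C). By \eqref{eq:top}, the partition into the sets $Q_i$ and $V\setminus W$ has total boundary at most $\Gamma$. By Markov's inequality, $\zeta_x$ puts mass at least $3/4$ on the part containing $x$ with probability at least $3/4$. That part is $V\setminus W$ with probability less than $2^{-8}$.
\end{proof}

\begin{mylem}\label{lem:penalty}
Let $J=528k_h^3+1$. With probability $\Omega(1/k)$, the covering procedure restarts fewer than $J$ times and ends with $\min_TF_i(T)\le8m_\ell$ for every slot $i$ of level $\ell$.
\end{mylem}
\begin{proof}
Call a restart \emph{correct} if its node $x$ and slot $i$ satisfy $\zeta_x(Q_i)\ge3/4$. By Lemma~\ref{lem:three}, each restart is correct with probability at least $1/(2N)$, conditional on the past. So with probability at least $(2N)^{-J}$ there is no incorrect restart among the first $J$. This probability is $\exp(-\bigO(k_h^4))=\Omega(1/k)$, since $k_h\le1+\log_4(1+\log_4k)$. Assume this event.

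Consider the nonnegative gap $F_i(Q_i)-\min_TF_i(T)$, which initially equals $g(Q_i)$. At a restart with slot $i$, the computed minimizer $T$ of the updated function has $\zeta_x(T)<1/2$, since otherwise there would have been a response. The minimum of $F_i$ therefore rises by at least $\Delta/2$. At a correct restart $F_i(Q_i)$ rises by at most $\Delta/4$, so the gap falls by at least $\Delta/4$.

Slot $i$ can thus receive at most $4g(Q_i)/\Delta$ of these restarts. By \eqref{eq:top}, their total number is at most $88M_h/\Delta=88k_h^2N<J$. At the end, $\min_TF_i(T)\le F_i(Q_i)\le2g(Q_i)\le8m_\ell$.
\end{proof}

\subsubsection{Main results}

\begin{mythm}\label{thm:budget}
There is a randomized polynomial-time algorithm that, given $\phi$ and $\phi$-feasible budgets $a_1\ge\dots\ge a_k$, finds with high probability a partition of $V$ into possibly empty sets $T_1,\dots,T_k$ such that
\[
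\mu(T_i)=\bigO(a_i),\qquad\delta(T_i)=\bigO(\alpha\phi a_i)\qquad\text{for every }i.
\]
\end{mythm}
\begin{proof}
Run the covering procedure, abandoning it at its $J$th restart, and consider a run as in Lemma~\ref{lem:penalty}. Every response satisfies $0\le e\le2k$ and $\sum_xz(x)e(x)\ge c_0$. For a filed set this holds because $k_hz(T)\ge\zeta_x(T)\ge1/2$. Let $E$ be the sum of the last $R$ responses. Since $1-u\ge\exp(-2u)$ on $[0,1/2]$,
\[
\exp\bigl(-E(x)/(2k)\bigr)\le\omega(x)\le\omega(V)\le n\exp\bigl(-c_0R/(4k)\bigr).
\]
Hence $E(x)\ge c_0R/2-2k\ln n\ge c_0R/4$. Every node therefore receives at least $c_0R/16$ from one of four sources:
\begin{enumerate}
\item sets from (A) at levels $\ell>h$ with $k_\ell\ge L$;
\item sets from (A) at levels $\ell>h$ with $k_\ell<L$;
\item sets from (B), which we assign to level $h$;
\item filed sets.
\end{enumerate}

For each of the first three sources, weight a set by $16/(c_0R)$ times its coefficient in its response. This gives a fractional cover, with constant overhead, of the nodes served by that source. Lemma~\ref{lem:round} applies in all three cases. The first interval has at most $L$ levels. The second has at most $1+\log_4L$ levels, and its values $k_\ell$ exceed that number by the choice of $h$. The third has one level.

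A node served by the fourth source lies in at least $s_0=\lceil c_0R/(16k_hN)\rceil$ sets filed under a single slot. Fix a slot $i$ of level $\ell$ with filed sets $T^1,\dots,T^q$, where $s_0\le q\le R$. By construction $F_i(T^j)\le\min F_i+\Delta$ for each $j$. Let $Y_s$ be the set of nodes lying in at least $s$ of them. Repeatedly replacing two incomparable sets by their union and intersection turns the $T^j$ into the $Y_s$. Submodularity thus gives
\[
\sum_{s=1}^q\bigl(F_i(Y_s)-\min F_i\bigr)\le\sum_{j=1}^q\bigl(F_i(T^j)-\min F_i\bigr)\le R\Delta.
\]
All terms are nonnegative, so some $s\le s_0$ has
\[
g(Y_s)\le F_i(Y_s)\le8m_\ell+R\Delta/s_0\le8m_\ell+16m_h/c_0=\bigO(m_\ell).
\]
This set contains $Y_{s_0}$. We take it as a set of level $\ell$, which adds at most $4k_\ell$ sets at that level. Combining the four sources gives an integral cover of $V$ whose overhead is an absolute constant $C$. This property can be checked, so polynomially many runs produce such a cover with high probability.

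It remains to assign the sets to the budgets. Give level $1$ to index $1$. For $\ell\ge2$, give level $\ell$ to the indices $k_{\ell-2}<i\le k_{\ell-1}$, where $k_0=0$. By \eqref{eq:levels}, their budgets sum to at least $\frac34M_{\ell-1}\ge\frac3{20}M_\ell$. Each of them satisfies
\[
a_i\ge(M_\ell-M_{\ell-1})/k_\ell\ge\tfrac34m_\ell.
\]
Assign the sets of the level one at a time to the index whose cost from that level, divided by $a_i$, is least. No such ratio exceeds $\frac{20}3C+\frac43C=8C$. The union $T_i$ of all sets given to $i$ thus has $g(T_i)\le9Ca_i$.

Finally, whenever $T_i$ and $T_j$ intersect, \eqref{eq:posi} lets us remove the intersection from one of them without increasing its boundary. This preserves the union and lowers $\sum_i|T_i|$. We end with a partition satisfying $\mu(T_i)\le9Ca_i$ and $\delta(T_i)\le9C\tau a_i$.
\end{proof}

\begin{mythm}\label{thm:main}
There is a randomized polynomial-time algorithm that, given a weighted graph and $2\le k\le n$, finds with high probability a partition of $V$ into exactly $k$ nonempty clusters with multi-way cut at most
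\[
\bigO(r^2)\,\opt_k
\]
if the graph has no $K_{r,r}$ minor, and at most
\[
\bigO\bigl(\sqrt{\log n\log k}\bigr)\,\opt_k
\]
for every graph.
\end{mythm}
\begin{proof}
If $\opt_k=0$, we group connected components. Otherwise $\opt_k$ lies between the least positive edge weight divided by $\mu(V)$ and the total edge weight divided by the least node weight. We try polynomially many powers of two $\phi$, one of which lies in $[\opt_k,2\opt_k]$. We abandon any trial in which a step fails and return the best partition found.

For that value of $\phi$, apply Lemma~\ref{lem:anchor} to an optimal partition. It shows that the budgets $a_i=100\mu(A_i)$ are $\phi$-feasible, so Theorem~\ref{thm:budget} supplies the sets $T_i$. Let $A=\bigcup_jA_j$. The clusters $A_i\cup(T_i\setminus A)$ are nonempty and partition $V$. Since $A$ is a union of disjoint $4\tau$-stable sets, \eqref{eq:remove} gives
\[
\delta\bigl(A_i\cup(T_i\setminus A)\bigr)\le4\tau\mu(A_i)+\delta(T_i)+4\tau\mu(T_i)=\bigO(\alpha\phi)\,\mu(A_i).
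\]
The $i$th cluster weighs at least $\mu(A_i)$, which completes the proof.
\end{proof}

\subsection{Connections to min-max partitioning}

Taking $s_i=a_i$ in Theorem~\ref{thm:budget} extends the equal-budget guarantees of Bansal et al.\ \cite{bfk} to parts whose bounds on size and boundary are proportional to arbitrary numbers $a_i$. Our violation of the size bound is a larger constant than their $2+\epsilon$. Their result for terminals extends as well.

\begin{mycor}
Let $G$ be connected, with distinct terminals $t_1,\dots,t_k$ and positive numbers $b_1,\dots,b_k$. The minimum of $\max_i\delta(S_i)/b_i$ over partitions with $t_i\in S_i$ can be approximated within $\bigO(\alpha)$ in randomized polynomial time.
\end{mycor}
\begin{proof}
Put $\mu(t_i)=b_i$. Give the other nodes total weight at most $\min_ib_i$, and so little that a cluster without a terminal would violate the guarantee of Theorem~\ref{thm:main}. Each output cluster then contains exactly one terminal. On such partitions the two objectives differ by a factor of at most $2$.
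\end{proof}

\section{Hardness on planar graphs}

The constant in Theorem~\ref{thm:main} cannot be brought arbitrarily close to $1$. We show this by adapting the standard reduction for graph balancing \cite{eks}.

\begin{mythm}
It is NP-hard to approximate $\opt_k$ on weighted planar graphs, with $k$ part of the input, within any constant factor less than $7/6$.
\end{mythm}
\begin{proof}
Satisfiability is NP-complete for formulas with a planar incidence graph in which each clause has two or three literals, each variable occurs three times, and each literal occurs at most twice \cite{djpsy}. Replace each variable node by its two literals, joined by an edge of weight $2$. Join each clause to its literals by edges of weight $1$. The graph stays planar because any two of the three edges at a variable are consecutive.

Next subdivide each edge, of weight $c$ say, and attach a new leaf to the subdividing node. Give all three resulting edges weight $c$. Call the literals, clauses, and leaves terminals, and let $k$ be their number. The \emph{allowance} of a terminal is $2$ for a literal, one less than its length for a clause, and $0$ for a leaf. Its node weight is its weighted degree plus its allowance, an integer that is at most $6$. The subdividing nodes have total weight $\eta<1$.

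A cluster without a terminal has ratio at least $3$. Suppose instead that every cluster has exactly one terminal $u$. Its boundary is the weighted degree of $u$ plus a \emph{load}. Each subdividing node in the cluster adds $c$ to the load if it is adjacent to $u$, and $3c$ otherwise.

If no load exceeds its allowance, every subdividing node lies with an endpoint of its original edge. Declare a literal false when it takes the edge of weight $2$. A false literal can take no clause edge, and each clause must pass at least one edge to a literal. The formula is therefore satisfied. Conversely, given a satisfying assignment, let the false literals take the edges of weight $2$. Let each clause pass one edge to a true literal and keep the others. Then no load exceeds its allowance.

A satisfiable formula thus gives $\opt_k\le1$. For an unsatisfiable formula, every partition has a cluster without a terminal or a cluster with ratio at least $(\mu(u)+1)/(\mu(u)+\eta)\ge7/(6+\eta)$. Taking $\eta$ small proves the theorem.
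\end{proof}

\section{Discussion and conclusion}

On planar graphs, the multi-way cut with exactly $k$ clusters admits a constant-factor approximation and, unless $\mathrm P=\mathrm{NP}$, no approximation scheme. A constant factor holds for every family with an excluded minor. On general graphs, requiring exactly $k$ clusters costs only a constant relative to the bound of \cite{lm}.

These are results about what polynomial time allows. Our constants are large, the algorithm solves many convex programs, and we have not implemented it. It would be useful to know whether a direct method such as that of \cite{dmy} could supply the anchors when the spectrum has a gap, leaving a simpler covering step for the other nodes. We also leave open the best constant for planar graphs, and whether Theorem~\ref{thm:budget} holds when the size and boundary budgets of the parts are not proportional.

\begin{thebibliography}{99}

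\bibitem{abz} D.~Adjiashvili, A.~Baggio, and R.~Zenklusen. Firefighting on trees beyond integrality gaps. In \emph{SODA}, 2017.

\bibitem{al} R.~Andersen and K.~Lang. An algorithm for improving graph partitions. In \emph{SODA}, 2008.

\bibitem{arv} S.~Arora, S.~Rao, and U.~Vazirani. Expander flows, geometric embeddings and graph partitioning. \emph{J. ACM}, 56(2), 2009.

\bibitem{bfk} N.~Bansal, U.~Feige, R.~Krauthgamer, K.~Makarychev, V.~Nagarajan, J.~Naor, and R.~Schwartz. Min-max graph partitioning and small set expansion. In \emph{FOCS}, 2011. Numbering follows arXiv:1110.4319.

\bibitem{cgk} D.~Chakrabarty, P.~Goyal, and R.~Krishnaswamy. The non-uniform $k$-center problem. arXiv:1605.03692, 2016.

\bibitem{cc} P.~Chalermsook and J.~Chuzhoy. Resource minimization for fire containment. In \emph{SODA}, 2010.

\bibitem{djpsy} E.~Dahlhaus, D.~S. Johnson, C.~H. Papadimitriou, P.~D. Seymour, and M.~Yannakakis. The complexity of multiterminal cuts. \emph{SIAM J. Comput.}, 23(4), 1994.

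\bibitem{dmy} A.~Damle, V.~Minden, and L.~Ying. Robust and efficient multi-way spectral clustering. arXiv:1609.08251, 2016.

\bibitem{dj} A.~Daneshgar and R.~Javadi. On the complexity of isoperimetric problems on trees. \emph{Discrete Appl. Math.}, 160, 2012.

\bibitem{eks} T.~Ebenlendr, M.~Kr\v{c}\'al, and J.~Sgall. Graph balancing: a special case of scheduling unrelated parallel machines. In \emph{SODA}, 2008.

\bibitem{enrs} G.~Even, J.~Naor, S.~Rao, and B.~Schieber. Fast approximate graph partitioning algorithms. \emph{SIAM J. Comput.}, 28(6), 1999.

\bibitem{ft} J.~Fakcharoenphol and K.~Talwar. An improved decomposition theorem for graphs excluding a fixed minor. In \emph{APPROX}, 2003.

\bibitem{kpr} P.~Klein, S.~Plotkin, and S.~Rao. Excluded minors, network decomposition, and multicommodity flow. In \emph{STOC}, 1993.

\bibitem{kt} J.~Kleinberg and \'E.~Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. \emph{J. ACM}, 49(5), 2002.

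\bibitem{knst} R.~Krauthgamer, J.~Naor, R.~Schwartz, and K.~Talwar. Non-uniform graph partitioning. In \emph{SODA}, 2014.

\bibitem{lau} L.~C. Lau. \emph{Algorithmic Spectral Graph Theory}. Book manuscript, 2026.

\bibitem{lot} J.~R. Lee, S.~Oveis Gharan, and L.~Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. \emph{J. ACM}, 61(6), 2014.

\bibitem{li} Y.~Li. A sharp higher-order Cheeger inequality. arXiv:2609.35369, 2026.

\bibitem{lm} A.~Louis and K.~Makarychev. Approximation algorithm for sparsest $k$-partitioning. In \emph{SODA}, 2014. Numbering follows arXiv:1306.4384.

\bibitem{mm} K.~Makarychev and Y.~Makarychev. Nonuniform graph partitioning with unrelated weights. arXiv:1401.0699, 2014.

\bibitem{oai} OpenAI. Constant-factor hardness of uniform sparsest cut. Preprint, github.com/openai/math, 2026.

\bibitem{ot} S.~Oveis Gharan and L.~Trevisan. Partitioning into expanders. arXiv:1309.3223, 2013.

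\bibitem{sinop} A.~K. Sinop. How to round subspaces: a new spectral clustering algorithm. arXiv:1503.00827, 2015.

\bibitem{st} Z.~Svitkina and \'E.~Tardos. Min-max multiway cut. In \emph{APPROX}, 2004.

\end{thebibliography}

\end{document}
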